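\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\cen}{\rho}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\title{Bisecting $k$-means is a $\frac45$-Approximation for\\ Hierarchical-Revenue in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Hierarchical-Revenue, the objective that Wang and Moseley proposed for hierarchical clustering of points in Euclidean space. They proved that bisecting $k$-means, with an optimal $2$-means solution at every split, is a $\frac1{35}$-approximation, and asked how tight this ratio can be made.

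The paper raises the guarantee to $\frac45$, in every dimension, and shows that the true ratio is below $0.942$. The analysis uses only a local form of optimality. As a result the ratio $\frac45$ is also achieved by a deterministic polynomial-time algorithm, although optimal $2$-means is NP-hard.

Finally, the paper proves that some constant loss is unavoidable for efficient algorithms. Unless $\mathrm{P}=\mathrm{NP}$, the objective has no polynomial-time approximation scheme, even for points on a line.
\end{abstract}

\section{Introduction}

A hierarchical clustering of a point set is a binary tree with one leaf for each point. Every internal node stands for the cluster of leaves below it, and its two children split that cluster in two. \textbf{Divisive algorithms} build the tree from the root downwards. A widely used one is bisecting $k$-means, which splits each cluster according to a $2$-means solution \citep{SKK00}. This paper asks how good the resulting tree is.

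\medskip
\noindent\textbf{Objective Functions:} \citet{Das16} proposed to judge a tree by a single global cost. Maximization variants were given by \citet{MW17} for similarity scores and by \citet{CKMM19} for dissimilarity scores. Average-linkage approximates both variants within a constant factor, while bisecting $k$-means can be very far from optimal for the first \citep{MW17}.

\citet{WM20} designed the Hierarchical-Revenue objective to describe what divisive algorithms do on Euclidean data. Two points earn a unit of revenue if, when they are separated, they are at least as far from each other as each is from the centroid of its new cluster. Otherwise they earn a proportional fraction. Random splitting earns a vanishing share of the optimum in the worst case \citep{WM20}.

\medskip
\noindent\textbf{Bisecting $k$-means:} The main theorem of \citet{WM20} is that bisecting $k$-means is a constant approximation for this objective. Their constant is $\frac1{35}$, and we know of no later improvement, for this algorithm or any other. The theorem leaves two gaps. First, it guarantees less than $3\%$ of the optimum, while their experiments find more than $98\%$. Second, it assumes an optimal $2$-means solution at each split, which is NP-hard to compute \citep{ADHP09}. It therefore does not give a polynomial-time algorithm in general dimension.

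\medskip
\noindent\textbf{Results:} This paper narrows the first gap and closes the second.
\begin{itemize}
\item Bisecting $k$-means is a $\frac45$-approximation (Theorem~\ref{thm:main}). Indeed, every one of its splits earns at least $\frac45$ per separated pair on average.
\item A deterministic local search achieves the same ratio in polynomial time, in any dimension (Theorem~\ref{thm:poly}).
\end{itemize}
We also bound how much further one can go.
\begin{itemize}
\item On some inputs bisecting $k$-means earns less than $0.942$ of the optimum. A single optimal $2$-means split can earn less than $0.903$ per pair (Theorem~\ref{thm:upper}).
\item It is NP-hard to approximate the objective within some constant less than $1$, even on a line (Theorem~\ref{thm:hard}).
\end{itemize}

Two ideas are taken from \citet{WM20}: the tree is analyzed one split at a time, and a split is compared with the one obtained by moving a set of points to the other side. Their proof moves a single set, defined by a fixed revenue threshold. Our proof uses no threshold. For each point of the smaller side, we bound the lost revenue by the positive part of an affine function on the larger side. The average of this bound is controlled by two moves, given by the two sides of a hyperplane. A further family of moves shows that few points of the smaller side are near the boundary between the clusters.

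\medskip
\noindent\textbf{Other Related Work:} The objective of \citet{MW17} is also called revenue, and \citet{AAV20} give a $0.585$-approximation for it. That objective does not involve centroids, and its guarantees concern a different problem. \citet{ZTLZ26} review objective-based divisive clustering, including the theorem of \citet{WM20}, and propose an objective based on distributional kernels. Local search for $k$-means that moves one point at a time is known as Hartigan's method; see \citet{TV10}. Our algorithm moves whole sets. It accepts a move only if the improvement exceeds a fixed factor, which is a standard way to bound the running time of local search \citep{AGKMMP04}.

\section{Preliminaries}

\noindent\textbf{Problem Input:} The input is a set $V$ of $n$ points in $\mathbb R^D$, with $d(x,y)=\|x-y\|$. As in \citet{WM20}, several points may have the same location. We write $S\to(A,B)$ for a split of $S$ into nonempty sets $A$ and $B$, and $z_+=\max\{z,0\}$.

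\medskip
\noindent\textbf{$k$-means Objective:} Let $\cen(S)$ be the centroid of $S$, and let $\Delta_1(S)=\sum_{x\in S}d^2(x,\cen(S))$. The $2$-means cost of a split is $\Delta_1(A)+\Delta_1(B)$. Define its \textbf{gain} as $g(A,B)=\Delta_1(S)-\Delta_1(A)-\Delta_1(B)$. Then
\begin{equation}\label{eq:gain}
g(A,B)=\frac{|A||B|}{|S|}\,d^2(\cen(A),\cen(B))=\frac{|S|}{|A||B|}\Big\|\sum_{x\in A}(x-\cen(S))\Big\|^2 .
\end{equation}
The first equality is standard \citep[see][]{ORSS12}. The second follows from $\cen(A)-\cen(S)=\frac{|B|}{|S|}(\cen(A)-\cen(B))$.

An optimal $2$-means split is a split of maximum gain. This gain is positive unless all points of $S$ coincide. \textbf{Bisecting $k$-means} applies an optimal $2$-means split to every cluster with at least two points, breaking ties arbitrarily.

\medskip
\noindent\textbf{Revenue Objective:} The following definition is due to \citet{WM20}.

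\begin{definition}[Hierarchical-Revenue]
If a tree $T$ separates $x\in A$ from $y\in B$ at the split $S\to(A,B)$, let
\[
\delta(x,y)=\max\{d(x,\cen(A)),\,d(y,\cen(B))\},\qquad
\rev(x,y)=\min\Big\{\frac{d(x,y)}{\delta(x,y)},\,1\Big\},
\]
with $\rev(x,y)=1$ when $\delta(x,y)=0$. Let $\rev(A,B)=\sum_{x\in A,\,y\in B}\rev(x,y)$. The goal is to maximize $\rev_T(V)$, the sum of $\rev(A,B)$ over the splits of $T$.
\end{definition}

Each pair is separated exactly once, so the optimum satisfies $OPT(V)\le\binom n2$. We write $\loss(x,y)=1-\rev(x,y)$. The loss of a split or a tree is the total loss of the pairs it separates.

\section{Bisecting $k$-means Earns Four Fifths of the Revenue}\label{sec:main}

This section proves the main result.

\begin{theorem}\label{thm:main}
For every input $V$, every tree $T$ produced by bisecting $k$-means satisfies
\[
\rev_T(V)\ \ge\ \frac45\binom n2\ \ge\ \frac45\,OPT(V).
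\]
\end{theorem}

The numbers $|A||B|$ add up to $\binom n2$ over the splits of a tree, so it is enough to show $\rev(A,B)\ge\frac45|A||B|$ for each split. We will compare the split with only a short list of alternatives.

\begin{definition}\label{def:cand}
Let $S\to(A,B)$ be a split, labeled so that $|A|\ge|B|$. Its \textbf{candidate sets} are the following.
\begin{enumerate}
\item For each $y\in B$, the set $K_y=\{x\in A: d^2(x,y)<d^2(x,\cen(A))+d^2(y,\cen(B))\}$ and the set $A\setminus K_y$.
\item The prefixes of $B$, when $B$ is sorted by increasing $\ip{y}{\cen(B)-\cen(A)}$ with ties broken by a fixed order.
\end{enumerate}
To \textbf{move} a nonempty proper subset of one side is to reassign it to the other side.
\end{definition}

\begin{definition}
For $\eta\ge0$, a split is \textbf{$\eta$-stable} if its gain is positive and no move of a candidate set multiplies the gain by more than $1+\eta$.
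\end{definition}

The next lemma carries the whole analysis.

\begin{lemma}\label{lem:main}
Every $\eta$-stable split satisfies $\rev(A,B)\ge(0.8004-2\sqrt\eta-5\eta)\,|A||B|$.
\end{lemma}

Theorem~\ref{thm:main} follows at once. An optimal $2$-means split of positive gain is $0$-stable. If the optimal gain is zero, all points of the cluster coincide and every pair earns $1$.

We now prove Lemma~\ref{lem:main} through a sequence of lemmas, whose proofs are in Appendix~\ref{app:main}. Fix an $\eta$-stable split with $|A|\ge|B|$. Translation and scaling affect neither revenue nor stability, so assume that $\cen(A)=-e$ and $\cen(B)=e$ for a unit vector $e$. Put
\[
p=\frac{|A|}{|S|},\qquad q=\frac{|B|}{|S|},\qquad \beta=2\sqrt p .
\]
Then $\sqrt2\le\beta\le2$, and $4pq\le1$ gives $q\le1/\beta^2$.

The \textbf{depth} of $x\in A$ is $-\ip xe$, and the depth of $y\in B$ is $t(y)=\ip ye$. Thus depth is the signed distance to the hyperplane halfway between the centroids, and on each side the average depth is $1$. For $K\subseteq A$ define
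\[
v(K)=\frac{|K|}{|A|},\qquad
\sigma(K)=-\frac1{|A|}\sum_{x\in K}\ip xe,\qquad
M(K)=\frac1{|A|}\sum_{x\in K}(x+e).
\]
For $K\subseteq B$ define, symmetrically, $v(K)=\frac{|K|}{|B|}$, $\sigma(K)=\frac1{|B|}\sum_{y\in K}t(y)$ and $M(K)=\frac1{|B|}\sum_{y\in K}(e-y)$. We omit $K$ when it is clear. On both sides $\ip Me=v-\sigma$.

The first lemma is our only use of stability. It says that a set which pulls strongly on its centroid must have a large total depth.

\begin{lemma}\label{lem:move}
Let $K$ be empty, a whole side, or a set whose move multiplies the gain by at most $1+\eta$. Then $\sigma+\eta\ge0$, and
\[
\|M\|^2\le4q(1-v)(\sigma+\eta)\ \text{ if }K\subseteq A,\qquad
\|M\|^2\le4p(1-v)(\sigma+\eta)\ \text{ if }K\subseteq B .
\]
\end{lemma}

Lemma~\ref{lem:move} controls sums of affine functions over $K$, so we look for an affine function of $x$ that bounds $\loss(x,y)$. Define
\begin{align*}
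Q(x,y)&=\tfrac12\big(\|x+e\|^2+\|y-e\|^2-\|x-y\|^2\big)=\ip{x+e}{y+e}-2t(y),\\
m(y)&=\tfrac12\big(\|y+e\|+\|y-e\|\big).
\end{align*}
The candidate set $K_y$ is exactly $\{x\in A:Q(x,y)>0\}$.

\begin{lemma}\label{lem:pair}
For all $x\in A$ and $y\in B$, $\loss(x,y)\le Q(x,y)_+/m(y)^2$.
\end{lemma}

Applying Lemma~\ref{lem:move} to $K_y$ and its complement bounds the average of $Q(x,y)_+$ over $A$. After division by $m(y)^2$, the result can be bounded in terms of the depth of $y$ alone. Let
\[
Z(t)=1+\beta+(1+2\beta^2)\,t .
\]

\begin{lemma}\label{lem:point}
If $y\in B$ has $t(y)\ge0$, then $\displaystyle\frac1{|A|}\sum_{x\in A}\loss(x,y)\le\frac1{Z(t(y))}+3\eta$.
\end{lemma}

So deep points of $B$ lose little. The prefixes of $B$ show that shallow points are not too common. An unbalanced split allows more of them, but it also has a larger $\beta$. The next lemma shows that the second effect compensates for the first.

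\begin{lemma}\label{lem:prefix}
Every prefix of $B$ satisfies
\[
(1+\beta)v+(1+2\beta^2)(\sigma+\eta)\ \ge\ (1+\sqrt2)v+5\big(1-\sqrt{1-v^2}\big).
\]
\end{lemma}

Up to the term in $\eta$, the left side is $\frac1{|B|}$ times the sum of $Z(t(y))$ over the prefix. The right side does not depend on the input. The classical majorization argument \citep[see][]{MOA11} converts such bounds on partial sums into a bound on the average of $1/Z$.

\begin{lemma}\label{lem:average}
We have $\displaystyle\frac1{|B|}\sum_{y\in B}\frac1{Z(t(y)_+)}\le I+2\eta$, where
\[
I=\int_0^1\frac{dv}{1+\sqrt2+5v/\sqrt{1-v^2}}<0.1996 .
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:main}}
The points of $B$ of negative depth form a prefix with $\sigma\le0$. For this prefix Lemma~\ref{lem:move} gives $v^2\le(v-\sigma)^2\le\|M\|^2\le4\eta$. These points are thus at most a $2\sqrt\eta$ fraction of $B$, and we bound each of their losses by $1$. For the other points we use Lemma~\ref{lem:point} and then Lemma~\ref{lem:average}. Altogether,
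\[
\frac1{|A||B|}\sum_{x\in A,\,y\in B}\loss(x,y)\le2\sqrt\eta+3\eta+I+2\eta<0.1996+2\sqrt\eta+5\eta.\qedhere
\]
\end{proofof}

\section{Local Search Achieves the Same Ratio in Polynomial Time}\label{sec:poly}

In practice each split is computed by Lloyd's algorithm, but a fixed point of that algorithm can be a poor split. Let $B$ consist of $N$ points at $(0,1)$ and one at $(N(N+1),1)$, and let $A$ be its mirror image in the horizontal axis. The centroids are $(N,\pm1)$, and each point is strictly closer to its own. Yet $N^2$ of the $(N+1)^2$ pairs earn less than $2/N$ each. Stability excludes such splits, and it is easy to reach.

\begin{theorem}\label{thm:poly}
There is a deterministic algorithm that finds a tree $T$ with $\rev_T(V)\ge\frac45\binom n2$ using $O(n^3D\log n)$ arithmetic operations. On rational inputs it runs in polynomial time.
\end{theorem}

\noindent\textbf{The Algorithm:} Let $\eta=10^{-8}$. If all points of a cluster $S$ coincide, split it arbitrarily. Otherwise do the following.
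\begin{enumerate}
\item Start with the split that separates a point farthest from $\cen(S)$ from the rest.
\item While the current split has a candidate set whose move multiplies the gain by more than $1+\eta$, make that move.
\end{enumerate}
Then recurse on both sides.

\begin{proofof}{Theorem~\ref{thm:poly}}
The loop ends at an $\eta$-stable split. Since $2\sqrt\eta+5\eta<0.0004$, Lemma~\ref{lem:main} gives $\rev(A,B)\ge\frac45|A||B|$. Summing over the splits gives the revenue bound.

By \eqref{eq:gain}, the initial gain is $\frac{|S|}{|S|-1}\max_{x\in S}d^2(x,\cen(S))\ge\Delta_1(S)/|S|$. No gain exceeds $\Delta_1(S)$. Hence there are at most $\ln|S|/\ln(1+\eta)=O(\log n)$ moves. A split has $O(n)$ candidate sets, and $O(n^2D)$ operations suffice to list them and evaluate their moves. The tree has $n-1$ splits. Finally, every test compares squared distances, inner products or gains computed directly from the input points and centroids of subsets. These are rational numbers of polynomial length.
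\end{proofof}

\section{Bisecting $k$-means Can Lose a Constant Fraction}\label{sec:upper}

This section shows that the constant in Theorem~\ref{thm:main} cannot be brought close to $1$.

\begin{theorem}\label{thm:upper}
There is an input $V\subset\mathbb R$ on which every tree $T$ produced by bisecting $k$-means has $\rev_T(V)<0.942\,OPT(V)$. There is also an input on the line whose unique optimal $2$-means split has $\rev(A,B)<0.903\,|A||B|$.
\end{theorem}

The construction has six locations, weighted so that the five cuts between them have almost equal gain. The cut through the narrowest gap wins by a small margin and loses revenue, while another tree loses nothing. Placing a small copy of the construction at each location repeats the loss at every scale. The proof is in Appendix~\ref{app:upper}.

\section{The Revenue Objective is Hard to Approximate}\label{sec:hard}

Every input has $OPT(V)=\Theta(n^2)$ by Theorem~\ref{thm:main}, and each pair contributes at most $1$. One might therefore expect sampling to give an approximation scheme. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$.

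\begin{theorem}\label{thm:hard}
It is NP-hard to approximate Hierarchical-Revenue within a factor $1-10^{-6}$, even for points on a line with integer coordinates written in binary.
\end{theorem}

The reason is that a few distant points can move the centroid of a large cluster. We take four large groups of points for which every tree loses a constant fraction of the revenue, and add outliers that encode an instance of Subset Sum. A solution of that instance steers one centroid to a place where the loss disappears. If there is no solution, any cluster with an outlier has its centroid far from all four groups. The proof is in Appendix~\ref{app:hard}.

\section{Conclusion}

This paper places the approximation ratio of bisecting $k$-means for Hierarchical-Revenue between $0.8$ and $0.942$, where the previous guarantee was $\frac1{35}$. The proof needs only that a split resists linearly many moves, and this yields a polynomial-time $\frac45$-approximation.

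The exact ratio is not determined here. What is the least average revenue of an optimal $2$-means split? It lies between $0.8004$ and $0.903$. Can an analysis of several levels at once show that the whole tree does better than its worst split? The hardness proof uses exponentially large coordinates. Is there an approximation scheme in fixed dimension when the coordinates are polynomially bounded integers?

\appendix
\section*{Appendix}

\section{Proving Stable Splits Have High Revenue}\label{app:main}

This section proves Lemmas~\ref{lem:move}--\ref{lem:average}, in the notation of Section~\ref{sec:main}.

\begin{proofof}{Lemma~\ref{lem:move}}
The argument does not use $|A|\ge|B|$, so by symmetry take $K\subseteq A$. If $K$ is empty or equals $A$, then $M=0$ and $\sigma=v\in\{0,1\}$, and the claims hold.

Otherwise $0<v<1$. Since $\cen(S)=-e+2qe$ and $\sum_{x\in A}(x+e)=0$,
\[
\sum_{x\in A\setminus K}(x-\cen(S))=-|S|\,p\,\big(M+2q(1-v)e\big).
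\]
After the move the sides have sizes $|S|p(1-v)$ and $|S|(q+pv)$. By \eqref{eq:gain} the old gain is $4|S|pq$, and the new gain is
\[
\frac{|S|\,p\,\|M+2q(1-v)e\|^2}{(1-v)(q+pv)} .
\]
Expanding the square with $\ip Me=v-\sigma$, the hypothesis becomes
\[
\|M\|^2+4q(1-v)\big(v-\sigma+q(1-v)\big)\le4q(1-v)(q+pv)(1+\eta).
\]
Now $v+q(1-v)=q+pv\le1$. Hence $\|M\|^2\le4q(1-v)(\sigma+\eta)$, which also forces $\sigma+\eta\ge0$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:pair}}
Let $\delta$ and $r$ be the larger and the smaller of $\|x+e\|$ and $\|y-e\|$, and let $\ell=\|x-y\|$. Then $2Q(x,y)=\delta^2+r^2-\ell^2$. If $\ell\ge\delta$, the loss is zero. Otherwise it is $(\delta-\ell)/\delta$, and the Cauchy--Schwarz inequality gives
\[
(\delta+\ell+r)^2\le\big((\delta+\ell)+(\delta-\ell)\big)\Big((\delta+\ell)+\frac{r^2}{\delta-\ell}\Big)
=\frac{2\delta(\delta^2-\ell^2+r^2)}{\delta-\ell}=\frac{4Q(x,y)}{\loss(x,y)} .
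\]
By the triangle inequality, $\delta+\ell+r=\|x+e\|+\|x-y\|+\|y-e\|\ge2m(y)$.
\end{proofof}

Lemma~\ref{lem:point} needs the following elementary inequality, which explains the choice of $Z$.

\begin{lemma}\label{lem:algebra}
Let $\sqrt2\le\beta\le2$, $t\ge0$ and $m\ge\max\{1,t\}$. Put $h^2=m^2-1-t^2+t^2/m^2$ and $F=m^2/Z(t)$. Then
\[
h^2+(1-t-F)_+^2\le\beta^2F(F+2t).
\]
\end{lemma}

\begin{proof}
Let $E=\beta^2F(F+2t)-h^2$. Since $m^2=(1+\beta+t)F+2\beta^2tF$,
\begin{equation}\label{eq:E}
E=\beta^2F^2-(1+\beta+t)F+1+t^2\Big(1-\frac1{m^2}\Big).
\end{equation}

\emph{Step 1: $E\ge0$.} Suppose that $m^2\ge2$. Then $E\ge\beta^2F^2-(1+\beta+t)F+1+t^2/2$. This quadratic in $F$ is nonnegative, because
\[
(1+\beta+t)^2\le\big((1+\beta)^2+2\big)(1+t^2/2)\le4\beta^2(1+t^2/2).
\]
Here we used Cauchy--Schwarz, and then $3\beta^2-2\beta-3\ge3-2\sqrt2>0$.

Suppose instead that $m^2<2$, and let $\tau=\max\{1,t\}$. Minimizing over $F$,
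\[
\beta^2F^2-(1+\beta)F+1\ge1-\frac{(1+\beta)^2}{4\beta^2}\ge\frac{5-2\sqrt2}8>0.27 .
\]
Also
\[
tF\le\frac{2t}{1+\sqrt2+5t}\le\frac{2\tau}{6+\sqrt2}<0.27\,\tau,
\]
and $m\ge\tau$ gives $t^2(1-1/m^2)\ge\tau^2-1$. Therefore $E\ge\tau^2-1-0.27(\tau-1)\ge0$.

\emph{Step 2: $E\ge(1-t-F)^2$ when $t\le1-F$.} Regard $F$ as fixed and define the concave quadratic
\[
P(z)=(\beta-1)F\big((\beta+1)F-1\big)+(2-3F)z-z^2 .
\]
By \eqref{eq:E}, $E-(1-t-F)^2=P(t)+t^2(1-1/m^2)\ge P(t)$. Let $c=1+2\beta^2$ and $z_0=(1/F-1-\beta)_+/c$. From $FZ(t)=m^2\ge1$ and $t\ge0$ we get $t\ge z_0$. So $t\in[z_0,1-F]$, and it suffices to check that $P$ is nonnegative at these two endpoints.

At the right endpoint, $P(1-F)=(\beta^2+1)F^2-(\beta+2)F+1$. This is positive, since its discriminant is $\beta(4-3\beta)<0$.

If $z_0=0$, then $(\beta+1)F\ge1$ and so $P(z_0)\ge0$. If $z_0>0$, then $F=1/Z(z_0)$ and $(\beta+1)F-1=-cz_0F$. Hence $P(z_0)=z_0\,G(z_0)$, where
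\[
G(z)=2-z-\frac3{Z(z)}-\frac{(\beta-1)c}{Z(z)^2}.
\]
The function $G$ is concave on $[0,1]$, because $Z$ is affine and positive there. Moreover
\[
G(0)=\frac{2\beta^2(2-\beta)}{(1+\beta)^2}\ge0,\qquad G(1)\ge1-\frac4{Z(1)}>0,
\]
where the second bound uses $(\beta-1)c\le Z(1)$ and $Z(1)>7$. As $z_0\in[0,1]$, we conclude that $P(z_0)\ge0$.
\end{proof}

\begin{proofof}{Lemma~\ref{lem:point}}
Write $y=te+w$ with $w\perp e$, and let $h=\|w\|$ and $m=m(y)$. Since $\|y+e\|^2-\|y-e\|^2=4t$, we have $\|y\pm e\|=m\pm t/m$. These two distances have sum at least $2$ and difference at most $2$, so $m\ge\max\{1,t\}$. Averaging their squares gives $1+t^2+h^2=m^2+t^2/m^2$. Thus Lemma~\ref{lem:algebra} applies, with $F=m^2/Z(t)$.

Let $v,\sigma,M$ be the parameters of $K_y$. Those of $A\setminus K_y$ are $1-v,\ 1-\sigma,\ -M$. Both sets are candidates, so Lemma~\ref{lem:move} and $q\le1/\beta^2$ give
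\begin{equation}\label{eq:two}
\beta^2\|M\|^2\le4(1-v)(\sigma+\eta),\qquad \beta^2\|M\|^2\le4v(1-\sigma+\eta).
\end{equation}
Let $\bar Q$ be the average of $Q(x,y)_+$ over $x\in A$. Then
\[
\bar Q=\ip M{y+e}-2tv=(1+t)(v-\sigma)+\ip Mw-2tv .
\]

\emph{Case 1: $v\ge\sigma$.} Rearranging,
\[
\bar Q=F-F(1-v)-(F+2t)\sigma+\big[(1-t-F)(v-\sigma)+\ip Mw\big].
\]
As $\ip Me=v-\sigma\ge0$, the bracket is at most $\ip M{(1-t-F)_+e+w}$. By Lemma~\ref{lem:algebra}, the first bound in \eqref{eq:two} and the AM--GM inequality, this is at most
\[
\beta\|M\|\sqrt{F(F+2t)}\le2\sqrt{F(1-v)\cdot(F+2t)(\sigma+\eta)}\le F(1-v)+(F+2t)(\sigma+\eta).
\]
Hence $\bar Q\le F+\eta(F+2t)$.

\emph{Case 2: $v<\sigma$.} Now $\bar Q\le h\|M\|-2tv$. By Lemma~\ref{lem:algebra} and the second bound in \eqref{eq:two},
\[
h\|M\|\le2\sqrt{(F+2t)v\cdot F(1-v+\eta)}\le(F+2t)v+F(1-v+\eta).
\]
Hence $\bar Q\le F+\eta F$.

In both cases $\bar Q/m^2\le1/Z(t)+3\eta$, because $F\le m^2$ and $t\le m^2$. Lemma~\ref{lem:pair} completes the proof.
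\end{proofof}

\begin{proofof}{Lemma~\ref{lem:prefix}}
Let $u=\sigma+\eta\ge0$ and $u_0=1-\sqrt{1-v^2}$. If $u\ge u_0$, the claim follows from $\beta\ge\sqrt2$. This covers $v=0$ and $v=1$, where $\sigma=u_0$. So assume $0<v<1$ and $u<u_0$. Note that $u_0\le v^2\le v$.

Let $\epsilon=p-q\ge0$, so that $\beta^2=4p=2(1+\epsilon)$. Since $\sigma\le u\le v$, Lemma~\ref{lem:move} gives
\[
(v-u)^2\le(v-\sigma)^2\le\|M\|^2\le2(1+\epsilon)(1-v)u .
\]
This says $v^2+u^2-2u\le2\epsilon(1-v)u$. Substituting $v^2=2u_0-u_0^2$ yields
\[
(u_0-u)(2-u_0-u)\le2\epsilon(1-v)u .
\]
We have $2-u_0-u\ge2\sqrt{1-v^2}\ge2\sqrt{1-v}$, so $u_0-u\le\epsilon u\sqrt{1-v}$. The right side is at most $\epsilon u$. It is also at most $\epsilon v/2$, because $u\le v^2$ and $v\sqrt{1-v}\le\frac12$. Using the first bound four times and the second once,
\[
5u_0\le(5+4\epsilon)u+\frac{\epsilon v}2\le(1+2\beta^2)u+(\beta-\sqrt2)v .
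\]
The last step uses $5+4\epsilon=1+2\beta^2$ and $\beta-\sqrt2=2\epsilon/(\beta+\sqrt2)\ge\epsilon/2$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:average}}
Let $y_1,\dots,y_N$ be the points of $B$ in the order of Definition~\ref{def:cand}, and let $Z_i=Z(t(y_i)_+)$. Then $1+\sqrt2\le Z_1\le\dots\le Z_N$. Define
\[
f(v)=1+\sqrt2+\frac{5v}{\sqrt{1-v^2}},\qquad H_j=\int_0^{j/N}f(v)\,dv-\frac1N\sum_{i=1}^jZ_i .
\]
The integral of $f$ over $[0,v]$ is the right side of Lemma~\ref{lem:prefix}. Since $Z_i\ge Z(t(y_i))$, that lemma gives $H_j\le(1+2\beta^2)\eta\le9\eta$ for all $j$. Also $H_0=0$.

By convexity of $z\mapsto1/z$, we have $1/Z_i-1/f(v)\le(f(v)-Z_i)/Z_i^2$. Integrate this over $[\frac{i-1}N,\frac iN]$, add over $i$, and sum by parts:
\[
\frac1N\sum_{i=1}^N\frac1{Z_i}-I\le\sum_{i=1}^N\frac{H_i-H_{i-1}}{Z_i^2}
=\frac{H_N}{Z_N^2}+\sum_{i=1}^{N-1}H_i\Big(\frac1{Z_i^2}-\frac1{Z_{i+1}^2}\Big)\le\frac{9\eta}{Z_1^2}\le2\eta .
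\]

It remains to evaluate $I$. Let $b=1+\sqrt2$ and $C=\sqrt{25+b^2}$. Substitute $v=\sin\alpha$, and use the identity $C^2\cos^2\alpha=25+(b\cos\alpha+5\sin\alpha)(b\cos\alpha-5\sin\alpha)$. This gives
\[
I=\int_0^{\pi/2}\frac{\cos^2\alpha\,d\alpha}{b\cos\alpha+5\sin\alpha}=\frac{25J+b-5}{C^2},
\]
where
\[
J=\int_0^{\pi/2}\frac{d\alpha}{b\cos\alpha+5\sin\alpha}=\frac1C\ln\frac{b+5+C}{b+5-C}.
\]
Here $C>5.55233$ and the logarithm is less than $1.9408$, so $J<0.34955$. With $b<2.41422$ and $C^2>30.8284$ we get $I<6.153/30.8284<0.1996$.
\end{proofof}

\section{Proving the Upper Bound for Bisecting $k$-means}\label{app:upper}

We first note that an optimal $2$-means split of positive gain gives every point positive depth. A point located at its own centroid has depth $1$. For any other point $x$, apply Lemma~\ref{lem:move} with $K=\{x\}$ and $\eta=0$. Then $M\ne0$, and so $\sigma>0$. In particular, such a split never separates coincident points, and on a line it cuts at a threshold.

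\medskip
\noindent\textbf{The Basic Instance:} For $2<\gamma<2.2$, let $W$ have $7$ points at each of $\pm\gamma$, $8$ points at each of $\pm7$, and $10$ points at each of $\pm28$. It has $50$ points and centroid $0$.

\begin{lemma}\label{lem:W}
The unique optimal $2$-means split of $W$ cuts at $0$, and its loss tends to $\frac{182}3$ as $\gamma\to2$. There is a tree on $W$ with loss $0$ in which the points at each location form a node.
\end{lemma}

\begin{proof}
By \eqref{eq:gain}, the thresholds that cut off $10$, $18$ and $25$ points from either end have gains
\[
\frac{50\cdot280^2}{10\cdot40}=9800,\qquad\frac{50\cdot336^2}{18\cdot32}=9800,\qquad\frac{50\,(336+7\gamma)^2}{25\cdot25}>9800 .
\]
So the cut at $0$ is the unique optimum. At $\gamma=2$ its centroids are $\pm14$. The $49$ pairs $(-2,2)$ earn $\frac4{12}$ each, the $112$ pairs $(-2,7)$ and $(-7,2)$ earn $\frac9{12}$ each, and the remaining pairs earn $1$. The loss is $\frac{98}3+28=\frac{182}3$.

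For the second claim, split off the locations $-28,\ 28,\ -7,\ 7,\ \gamma$ one at a time, in this order. The centroid of the remaining points is successively $7,\ 0,\ \frac{28}{11},\ 0,\ -\gamma$. At each step every remaining point is at least as close to that centroid as to the removed location. In the third step this is the condition $\gamma+\frac{28}{11}\le7-\gamma$, which holds. So all these pairs earn $1$. Pairs within one location have $\delta=0$ and also earn $1$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:upper}}
The second claim follows from Lemma~\ref{lem:W}, since $1-\frac{182}{3\cdot625}<0.903$.

For the first claim, let $\lambda_0=0$ and $\lambda_{k+1}=(\frac{182}3+426\lambda_k)/2500$. We show by induction that for every $k$ and every $\zeta>0$ there is an input $V_k\subset\mathbb R$ of $50^k$ points with two properties. Every run of bisecting $k$-means loses at least $(\lambda_k-\zeta)|V_k|^2$, and some tree loses at most $\zeta|V_k|^2$. The latter tree will separate coincident points only in clusters whose points all coincide. For $k=0$, take a single point.

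Given $V_k$, let $V_{k+1}$ consist of the points $w+\theta x$ for $w\in W$ and $x\in V_k$, with multiplicity, where $\theta>0$ is small. It has six \emph{blocks}, one for each location of $W$. If the location holds $\mu$ points, its block is a scaled copy of $V_k$ with every point repeated $\mu$ times. The six values of $\mu^2$ add up to $2(49+64+100)=426$.

Gains are continuous in $\theta$, and there are finitely many splits. So for small $\theta$, an optimal split of a union of two or more blocks is also optimal at $\theta=0$, and therefore keeps each block whole. It follows that each block is a node of the tree, and that the root split cuts at $0$. The loss of the root split tends to $\frac{182}3|V_k|^2$ as $\theta\to0$ and $\gamma\to2$.

Inside a block the algorithm keeps coincident points together until they form a whole cluster, after which it loses nothing. Repeating every point $\mu$ times preserves centroids and multiplies gains by $\mu$. Hence the algorithm follows a run on $V_k$, with the loss multiplied by $\mu^2$. Adding the root and the six blocks gives the recurrence for $\lambda_{k+1}$, with an error that can be made arbitrarily small.

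For the good tree, separate the blocks as in Lemma~\ref{lem:W}, and use the good tree for $V_k$ in each block. The revenue of each pair from different blocks tends to $1$ as $\theta\to0$. The total loss inside the blocks is $426$ times the loss on $V_k$. This completes the induction.

As $k\to\infty$, $\lambda_k\to\frac{91}{3111}$ and $\binom{|V_k|}2/|V_k|^2\to\frac12$. Since $1-\frac{182}{3111}<0.942$, a large $k$ and a small $\zeta$ give the required input.
\end{proofof}

\section{Proving Hardness of Approximation}\label{app:hard}

In Subset Sum we are given positive integers $a_1,\dots,a_k,b$, and must decide whether some of the $a_i$ add up to $b$. The problem is NP-complete \citep{GJ79}.

\medskip
\noindent\textbf{The Reduction:} Let $N=21000(k+1)$, $n=20N+k+1\le21N$ and $\Lambda=200n$. The input $V$ has four \emph{groups}: $9N$ points at each of $\pm4$, and $N$ points at each of $\pm1$. It also has $k+1$ \emph{outliers}, located at $\Lambda a_1,\dots,\Lambda a_k$ and $-\Lambda b-36N$.

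\begin{lemma}\label{lem:yes}
If the Subset Sum instance has a solution, some tree on $V$ has loss at most $N^2/1000$.
\end{lemma}

\begin{proof}
A solution gives a set $X$ of outliers with sum $-36N$. First split off the other outliers, if there are any. Next split off the group at $-4$. The other side consists of $X$ and the groups at $-1,1,4$, so its centroid is $0$. A point at $z\in\{-1,1,4\}$ has $|z|\le|z+4|$, and so it earns $1$ with every point at $-4$.

Then split off $X$, then the group at $4$, and finally separate the groups at $\pm1$. Complete the tree arbitrarily. Every pair of non-outliers earns $1$. The loss is therefore at most $(k+1)n\le N^2/1000$.
\end{proof}

\begin{lemma}\label{lem:no}
If the Subset Sum instance has no solution, every tree on $V$ has loss at least $N^2/500$.
\end{lemma}

\begin{proof}
We use two facts about centroids.
\begin{enumerate}
\item[(a)] If $U\subseteq V$ contains an outlier, then $|\cen(U)|>100$. Indeed, its outliers have sum $j\Lambda$ or $j\Lambda-36N$ for an integer $j\ne0$. So the sum of $U$ has absolute value at least $\Lambda-36N-4n>100n$.
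\item[(b)] Let $U$ be a nonempty union of groups. Suppose $U'$ has no outliers and differs from $U$ in at most $N/200$ points of each group. Then $|\cen(U')-\cen(U)|\le\frac{8\cdot4N/200}{0.995N}<0.2$, since each added or removed point is within $8$ of $\cen(U)$.
\end{enumerate}

Fix a tree. Call a node \emph{large} if it misses at most $N/200$ points of each group. The root is large, ancestors of large nodes are large, and leaves are not. By (a) and (b), the centroid of a large node is not the location of a group. So if two points of one group are separated at a large node, the two children cannot both have their centroid at that location. The pair then has $\delta>0$ and earns $0$.

Let $S$ be a large node with no large child. The \emph{home} of a group is a child of $S$ containing at least half of the group's points in $S$, and hence at least $0.49N$ of them. Each point of the group outside its home is separated from all of these at a large node. If some group has more than $N/200$ points outside its home, the loss exceeds $0.49N^2/200>N^2/500$, and we are done.

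Otherwise both children of $S$ are homes, because neither is large. The homes thus partition the four groups into two nonempty classes. Up to reflection there are five such partitions. For each, the table gives two separated locations $x,y$ and the distance from $x$ to the centroid of the union of its class.
\begin{center}
\begin{tabular}{lccc}
\toprule
Partition & $(x,y)$ & $d(x,y)$ & Distance from $x$ to its centroid\\
\midrule
$\{-4\},\ \{-1,1,4\}$ & $(-1,-4)$ & $3$ & $47/11$\\
$\{-1\},\ \{-4,1,4\}$ & $(-4,-1)$ & $3$ & $77/19$\\
$\{-4,4\},\ \{-1,1\}$ & $(-4,-1)$ & $3$ & $4$\\
$\{-4,-1\},\ \{1,4\}$ & $(-1,1)$ & $2$ & $27/10$\\
$\{-4,1\},\ \{-1,4\}$ & $(-1,1)$ & $2$ & $9/2$\\
\bottomrule
\end{tabular}
\end{center}
Take a point at $x$ and a point at $y$, each in its home. If $S$ contains an outlier, then $\delta(x,y)>96$ by (a). If not, then by (b), $\delta(x,y)$ is at least the last column minus $0.2$. In every case the pair earns at most $\frac45$. There are at least $(0.995N)^2$ such pairs, so the loss again exceeds $N^2/500$.
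\end{proof}

\begin{proofof}{Theorem~\ref{thm:hard}}
The input $V$ has polynomial size, and the revenue of a tree on the line can be computed exactly in polynomial time. Note that $\binom n2\le221N^2$. If the Subset Sum instance has a solution, Lemma~\ref{lem:yes} shows that a $(1-10^{-6})$-approximate tree has loss at most
\[
\frac{N^2}{1000}+10^{-6}\cdot221N^2<\frac{N^2}{500}.
\]
If it has no solution, Lemma~\ref{lem:no} shows that every tree has loss at least $N^2/500$. So the loss of the returned tree decides the instance.
\end{proofof}

\end{document}
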